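# The Price of Short Steps in $n$-fold Integer Programming for Closest String

Claude

*Autonomous unpublished manuscript*

**Abstract.** Altmanová, Knop, and Koutecký turned the augmentation algorithm for $n$-fold integer programming into a heuristic by limiting the $\ell_1$-norm of its steps. Their experiments on Closest String with $k$ strings suggested that steps of norm $k^{O(1)}$ might always suffice. We refute this and determine what shorter steps cost.

In their model, one minimizes the number of blank positions of a string. Let $k$ be large, and let a step change at most $g$ positions. For every $g\le(k/2^{28})^{k/2}$, the worst excess of a local optimum over the global optimum, divided by the string length, is
$$\Theta\Big(\min\Big\{1,\ \frac{k/2-\log_k g}{g}\Big\}\Big).$$
For $g\ge(16k)^{k/2}$ it is zero. When $k$ is a power of two, we also construct a binary Yes-instance which their approximate-best-step heuristic fails to solve under every tie-breaking rule and every norm limit between $4k$ and $(k/2^{13})^{k/2}$. Finally, for the usual objective of minimizing the largest distance, the worst approximation ratio of a local optimum is $1+\Theta(\sqrt k/g)$ when $4k\le g\le k^{(1/2-\delta)k}$, for any fixed $\delta>0$.

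## 1 Introduction

We study the following problem, one of the standard applications of $n$-fold integer programming.

> **Closest String**
> **Input:** Strings $s_1,\dots,s_k\in\Sigma^L$ and an integer $d$.
> **Question:** Does some $y\in\Sigma^L$ have Hamming distance at most $d$ from every $s_i$?

Knop, Koutecký, and Mnich [12] gave an $n$-fold formulation which can be solved in time $k^{O(k^2)}\log L$. Altmanová, Knop, and Koutecký [2] experimented with an optimization version of it.

A *partial string* is an element $y\in(\Sigma\cup\{\star\})^L$, where $\star$ is a blank. Let $b(y)$ be its number of blanks, and let $\operatorname{load}_i(y)$ be the number of non-blank positions where it differs from $s_i$. The task is
$$\mathrm{OPT}=\min\{\,b(y)\mid \operatorname{load}_i(y)\le d\ \text{ for } i=1,\dots,k\,\},\tag{CS}$$
and the answer is Yes exactly when $\mathrm{OPT}=0$. Regard the input strings as the rows of a matrix. For each distinct column and each symbol, including $\star$, the integer program has a variable counting the copies of that column which receive that symbol.

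The heuristic [2, Algorithm 2] starts from the all-blank string. It has a norm limit $\mathtt{g_1}$ and an integer base $c\ge2$. At a solution $\mathbf x$, it tries the step lengths $\lambda=1,c,c^2,\dots$ until one gives no improvement. For each $\lambda$ it finds a best integer vector $\mathbf h$ such that $\|\mathbf h\|_1\le\mathtt{g_1}$ and $\mathbf x+\lambda\mathbf h$ is feasible. It extends each of these steps as far as possible, applies the best one, and repeats.

Theory guarantees an optimal output for some $\mathtt{g_1}=k^{O(k)}$ [7, 12]. In the experiments, values slightly above $10$ were enough. This led to the suggestion [2, Section 6.1] that feasible augmenting steps might have norm $k^{O(1)}$, which would give a $k^{O(k)}\log L$ algorithm.

### 1.1 Our Contributions

A feasible partial string is *$g$-locally optimal* if no feasible partial string with fewer blanks differs from it in at most $g$ positions. Changing a position moves one unit between two variables. Hence these are exactly the strings at which the heuristic with $\mathtt{g_1}=2g$ stops.

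The *locality gap* $\gamma(k,g)$ is the supremum of $(b(y)-\mathrm{OPT})/L$ over all instances with $k$ strings and all $g$-locally optimal $y$. Throughout, we write
$$\kappa=\frac k2-\log_k g .$$

**Theorem 1.** *Let $k$ be sufficiently large. If $1\le g\le(k/2^{28})^{k/2}$, then*
$$\gamma(k,g)=\Theta(\min\{1,\kappa/g\}),$$
*where the constants are absolute and the lower bound holds for binary strings. If $g\ge(16k)^{k/2}$, then $\gamma(k,g)=0$.*

Thus the radius which guarantees optimality is $k^{k/2}\,2^{\pm O(k)}$. At the same time, for small $\varepsilon\ge k^{-k/3}$, radius $\Theta(k/\varepsilon)$ is necessary and sufficient to guarantee at most $\mathrm{OPT}+\varepsilon L$ blanks.

The quantity $\kappa$ has a concrete meaning. About $2\log_k g$ of the strings are needed to force steps of size $g$, and only the remaining $2\kappa$ can be used to make rounding expensive. Our lower bound divides the strings between these two tasks. Our upper bound shows that this division cannot be avoided: rounding is expensive only in sparse rows, while long steps require dense rows.

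A bad local optimum need not be one that the heuristic visits. Our second result forces it to visit one.

**Theorem 2.** *Let $k\ge2^{14}$ be a power of two and let $c\ge2$ be an integer. There is a binary Yes-instance with $k$ strings on which the heuristic with base $c$ returns a string containing a blank, for every $\mathtt{g_1}$ with $4k\le\mathtt{g_1}\le(k/2^{13})^{k/2}$ and every way of breaking ties.*

The need for long steps does not come from the blanks. For $y\in\Sigma^L$ let $r(y)=\max_i\operatorname{load}_i(y)$, and let $r^*=\min_y r(y)$. Let $\rho(k,g)$ be the supremum of $r(y)/r^*$ over instances with $k$ strings and $r^*>0$, and over strings $y$ for which changing at most $g$ positions cannot decrease $r(y)$.

**Theorem 3.** *Let $k$ be sufficiently large. If $4k\le g\le(k/2^{28})^{k/2}$, then*
$$1+\Omega(\sqrt\kappa/g)\le\rho(k,g)\le1+O(\sqrt k/g),$$
*and the lower bound holds for binary strings. If $g\ge(16k)^{k/2}$, then $\rho(k,g)=1$.*

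The two bounds on $\rho-1$ match when $g\le k^{(1/2-\delta)k}$ for a fixed $\delta>0$. In the rest of the range they differ by a factor $O(\sqrt{\log k})$.

We have not optimized the constants. Remark 16 gives small examples: with $13$ strings, a step of norm at least $730$ can already be necessary.

### 1.2 Related Work

Lower bounds on Graver bases are known for several block-structured matrices [3, 4, 8, 11]. They concern other matrices, and they do not measure the objective value lost by omitting long steps. Guo, Hermelin, and Komusiewicz [9] studied the time needed to search a Hamming neighborhood for Closest String. We know of no earlier determination of the quality of its local optima in terms of $k$ and $g$.

Rohwedder and Węgrzycki [17] showed that the complexity of binary Closest String is tied to that of bounded integer programs with few rows. Chen, Mao, and Zhang [5] recently improved the running time for such programs when the number of rows is fixed. Our results are unconditional and concern augmentation only. They do not exclude a $k^{O(k)}\log L$ algorithm of another kind.

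The closest constructions are Håstad's threshold gates with large weights [10] and the ill-conditioned matrices of Alon and Vũ [1]. The mere existence of necessary steps of size $k^{(1/2-o(1))k}$ follows quickly from their work. Theorems 1 and 3 need such matrices at every prescribed scale, so Section 3 builds a tunable variant, using Möbius inversion as in Lindström's work on coin weighing [13].

We borrow several other ideas. Sviridenko and Ward [18] used sparse random structures to obtain locality gaps for set packing at linear radius. Two extra strings that restrict the usable letters appear in [17]. Lemma 4 is the decomposition argument of Cook et al. [6]. The upper bound in Theorem 3 uses the connection between sparsification and discrepancy studied by Reis and Rothvoss [16].

## 2 Preliminaries

Logarithms are binary unless a base is shown. Vectors are in boldface, $\mathbf 1$ is the all-ones vector, and vector inequalities are componentwise. We also call the input strings *rows*. Duplicating a row changes nothing, so it suffices to construct instances with at most $k$ rows.

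We say that $g$ is *in range* if $1\le g\le(k/2^{28})^{k/2}$. In that case
$$14k/\log k\le\kappa\le k/2 .\tag{1}$$

We measure steps on the variables described in Section 1. If slack variables are also counted in the norm, each changed position costs at most $k+2$ instead of $2$. The lower bound of Theorem 1 is then unaffected, and its upper bounds apply with $g=\lfloor\mathtt{g_1}/(k+2)\rfloor$. In Theorem 2, the value $4k$ becomes $k^2+4k$.

For partial strings $y,y'$ and a position $p$, consider replacing $y_p$ by $y'_p$. Let $\mathbf a_p\in\{0,\pm1\}^k$ be the change in the loads, and let $w_p\in\{0,\pm1\}$ be the decrease in the number of blanks. We call the pairs $(\mathbf a_p,w_p)$ the *moves* from $y$ to $y'$.

**Lemma 4** (Short exact steps). *Let $k\ge14$, and consider finitely many pairs $(\mathbf a_p,w_p)\in\{0,\pm1\}^{k+1}$ with $\sum_pw_p>0$. Let $D\ge1$ bound the absolute values of all subdeterminants of the matrix with columns $\mathbf a_p$. Then some set $S$ of at most $4^kD$ indices satisfies*
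$$\sum_{p\in S}w_p>0\qquad\text{and}\qquad\sum_{p\in S}\mathbf a_p\le\max\Big\{\mathbf 0,\sum_p\mathbf a_p\Big\}.$$

*Proof.* Group equal pairs into $N\le3^{k+1}$ classes. Let $\mathbf z\in\mathbb Z^N$ list the class sizes, and let $A$ and $\mathbf w$ collect one representative of each class.

Let $K$ be the cone of vectors $\mathbf u\ge\mathbf 0$ such that $(A\mathbf u)_i\ge0$ when $(A\mathbf z)_i>0$, and $(A\mathbf u)_i\le0$ otherwise. By Cramer's rule, its extreme rays are generated by integer vectors with at most $k+1$ nonzero entries, each at most $D$. By Carathéodory's theorem, $\mathbf z=\sum_j\lambda_j\mathbf u^j$ for at most $N$ such generators and coefficients $\lambda_j\ge0$.

Hence $\mathbf z$ is the sum of $\lfloor\lambda_j\rfloor$ copies of each $\mathbf u^j$ and one remainder. All these summands are integer points of $K$ with $\ell_1$-norm at most $N(k+1)D\le4^kD$. One of them, $\mathbf u$, has $\mathbf w\mathbf u>0$. Since both $\mathbf u$ and $\mathbf z-\mathbf u$ lie in $K$, we have $\mathbf u\le\mathbf z$ and $A\mathbf u\le\max\{\mathbf 0,A\mathbf z\}$. Form $S$ by taking $u_j$ indices from class $j$. ∎

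In particular, if $y$ and $y'$ are feasible and $b(y')<b(y)$, then performing the moves in $S$ improves $y$ and keeps it feasible.

**Proposition 5** (Partial coloring [14, Theorem 4]). *Let $\mathbf x\in[0,1]^n$ and $\mathbf v_1,\dots,\mathbf v_m\in\mathbb R^n$. Let $c_1,\dots,c_m\ge0$ satisfy $\sum_j e^{-c_j^2/16}\le n/16$. Then some $\mathbf x'\in[0,1]^n$ has at least $n/2$ integer coordinates and satisfies $|\mathbf v_j(\mathbf x'-\mathbf x)|\le c_j\|\mathbf v_j\|_2$ for all $j$.*

In [14] the coordinates come arbitrarily close to the boundary. The form above follows by compactness.

**Lemma 6** (Rounding). *Let $A\in[-1,1]^{k\times n}$ with $n\le2k$, let $\mathbf x\in[0,1]^n$, and fix $q\ge0$ linear forms. Some $\mathbf x'\in[0,1]^n$ agrees with $\mathbf x$ on these forms, has at most $32q$ fractional coordinates, and satisfies $\|A(\mathbf x'-\mathbf x)\|_\infty=O(\sqrt k)$.*

*Proof.* While there are $n'>32q$ fractional coordinates, apply Proposition 5 to them. Use threshold $0$ for the forms and $4\sqrt{\ln(32k/n')}$ for the rows of $A$. The hypothesis holds because $q+n'/32\le n'/16$.

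A round changes each row by at most $4\sqrt{n'\ln(32k/n')}$, which is increasing in $n'$ for $n'\le2k$. In round $j=0,1,\dots$ we have $n'\le2k/2^j$. The changes therefore sum to $O(\sqrt k)$. ∎

## 3 Amplifiers

In this section we define matrices which force long steps (Definition 7). We then construct them at every scale, up to a factor of nine, while leaving $\lfloor\kappa\rfloor$ rows unused (Lemma 10).

**Definition 7** (Amplifier). A square $\pm1$ matrix $B$ is an *amplifier with factor $G$* if there are nonnegative rational vectors $\mathbf v,\boldsymbol\pi$ with $B\mathbf v=\mathbf 1$, $\boldsymbol\pi B=\mathbf 1$ and $\|\mathbf v\|_1=G$.

Evaluating $\boldsymbol\pi B\mathbf v$ in two ways gives $\|\boldsymbol\pi\|_1=G$, and clearly $G\ge1$. For every row $i$ and column $j$,
$$\sum_{j':\,B_{ij'}=\pm1}v_{j'}=\frac{G\pm1}2,\qquad\sum_{i':\,B_{i'j}=\pm1}\pi_{i'}=\frac{G\pm1}2 .\tag{2}$$

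For an invertible $\pm1$ matrix $B$, let $\nu(B)$ be the maximum of $\|B^{-1}\boldsymbol\sigma\|_1$ over all sign vectors $\boldsymbol\sigma$. Negate rows and columns of $B$ so as to maximize the sum of the entries of $B^{-1}$. This sum is then $\nu(B)$, and by maximality all row sums and column sums of $B^{-1}$ are nonnegative. So $B$ has become an amplifier with factor $\nu(B)$.

**Lemma 8** (Multiplying by nine). *An amplifier with $m$ rows and factor $G$ extends to one with $m+4$ rows and factor $9G$.*

*Proof.* Let $Z=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$, and write $J$ for all-ones blocks. Take
$$B'=\begin{pmatrix}B&J&-J\\-J&Z&J\\J&-J&Z\end{pmatrix}.$$
With $G_\pm=(3G\pm1)/2$, set $\mathbf v'=(3\mathbf v,G_-,G_-,G_+,G_+)$ and $\boldsymbol\pi'=(3\boldsymbol\pi,G_+,G_+,G_-,G_-)$. Then $B'\mathbf v'=\mathbf 1$, $\boldsymbol\pi'B'=\mathbf 1$ and $\|\mathbf v'\|_1=9G$. ∎

**A chain of matrices.** Let $m\ge32$. Identify each integer in $\mathcal X=\{0,\dots,m-1\}$ with the set of its nonzero bits, so that $\mathcal X$ is closed under taking subsets. The functions $\mu_S(x)=[S\subseteq x]$, for $S\in\mathcal X$, form a basis of $\mathbb R^{\mathcal X}$. The indicator of a point $x$ is
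$$\delta_x=\sum_{S\in\mathcal X,\ S\supseteq x}(-1)^{|S\setminus x|}\mu_S .\tag{3}$$

Let $S_1<\dots<S_t$ be the members of $\mathcal X$ with at least five nonzero bits. Consecutive members share a bit. Indeed, if they have the same binary length, they share the leading bit. Otherwise they are $2^e-1$ and $2^e+15$ for some $e$, and both are odd.

For $i<t$ choose $\beta\in S_i\cap S_{i+1}$. Let $\varphi_i(x)=1$ if $\beta\notin x$ and $|x\cap S_i|$ is odd, and let $\varphi_i(x)=0$ otherwise. Expanding the parity function gives
$$\varphi_i=\sum_{\emptyset\ne S\subseteq S_i\setminus\{\beta\}}(-2)^{|S|-1}\big(\mu_S-\mu_{S\cup\{\beta\}}\big).\tag{4}$$
Only subsets of $S_i$ occur. Every coefficient has absolute value at most $2^{|S_i|-2}$, with equality at $S_i$. The function $\mu_{S_{i+1}}+\varphi_i$ takes values in $\{0,1\}$, because its first term requires $\beta\in x$ and its second requires $\beta\notin x$.

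For $1\le r\le t$, let $\mathcal F_r$ arise from the basis $(\mu_S)$ by replacing $\mu_{S_{i+1}}$ with $\mu_{S_{i+1}}+\varphi_i$ for all $i<r$. The coefficient vectors of its members are the columns of a unitriangular matrix $U_r$, so $\mathcal F_r$ is again a basis. Let $B_r$ be the $\pm1$ matrix with columns $2f-1$, for $f\in\mathcal F_r$. Also put $B_0=(1)$.

Finally, let $\Lambda$ be the linear functional which equals $1$ on $\mu_{S_1}$ and vanishes on all other members of $\mathcal F_t$. Put $\omega_i=\Lambda(\mu_{S_i})$ and $W=|\omega_t|$.

**Lemma 9** (Growth along the chain).

1. *We have $|\omega_{i+1}|\ge4|\omega_i|$ for $i<t$, and $W\ge(m/2^{12})^{m/2}$.*
2. *All $B_r$ are invertible, $\nu(B_t)\ge W/(3m)$, and $\nu(B_{r+1})\le m^6\nu(B_r)$ for $0\le r<t$.*

*Proof.* We have $\Lambda(\mu_S)=0$ for $|S|<5$, and $\omega_{i+1}=-\Lambda(\varphi_i)$. By induction, $\sum_{j<i}|\omega_j|\le|\omega_i|/3$. Thus (4) gives
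$$|\omega_{i+1}|\ge2^{|S_i|-2}\Big(|\omega_i|-\sum_{j<i}|\omega_j|\Big)\ge2^{|S_i|-3}|\omega_i|\ge4|\omega_i| .$$
Bit $e$ is set in at least $(m-2^e)/2$ members of $\mathcal X$. Summing over $0\le e<\lceil\log m\rceil$ gives $\sum_{S\in\mathcal X}|S|\ge\frac m2\log m-m$. Therefore
$$\log W\ge\sum_{i<t}(|S_i|-3)\ge\sum_{S\in\mathcal X}(|S|-4)-m\ge\frac m2\log m-6m .$$

For the second part, let $\|\cdot\|$ denote the largest $\ell_1$-norm of a column. This norm is submultiplicative. For $r\ge1$ we have $B_r=MU_rR$, where $M$ has columns $\mu_S$ and $R=2I-\mathbf e_\emptyset\mathbf 1^\top$.

Clearly $\|M\|\le m$, and $\|M^{-1}\|\le m$ by (3). Also $\|R\|=3$, and $R^{-1}=(I+\mathbf e_\emptyset\mathbf 1^\top)/2$ has norm $1$. Since $\|B_r^{-1}\|\le\nu(B_r)\le m\|B_r^{-1}\|$, we obtain
$$\|U_r^{-1}\|/(3m)\le\nu(B_r)\le m^2\|U_r^{-1}\| .\tag{5}$$
The values $\Lambda(\mu_S)$ form a row of $U_t^{-1}$, so $\nu(B_t)\ge W/(3m)$. As $U_1=I$, we have $\nu(B_1)\le m^2=m^2\nu(B_0)$.

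For $1\le r<t$, let $\mathbf f$ be the coefficient vector of $\varphi_r$, and let $\mathbf e$ be the unit vector of $S_{r+1}$. Then $\mathbf e^\top U_r=\mathbf e^\top$ and $\mathbf e^\top\mathbf f=0$. Hence
$$U_{r+1}=(I+\mathbf f\mathbf e^\top)U_r,\qquad U_{r+1}^{-1}=U_r^{-1}(I-\mathbf f\mathbf e^\top).$$
The last factor has norm at most $m^2$, because $2^{|S_r|}\le m$. By (5), $\nu(B_{r+1})\le3m^5\nu(B_r)$. ∎

**Lemma 10** (Amplifiers at every scale). *Let $k$ be sufficiently large, let $g$ be in range, and let $1\le T\le g$. There is an amplifier with at most $k-\lfloor\kappa\rfloor$ rows whose factor lies in $[T,9T]$.*

*Proof.* Use the chain with $m=k-\lfloor\kappa\rfloor-\lceil8\log k\rceil\ge k/3$. By Lemma 9 and (1),
$$\log\nu(B_t)\ge\frac{k-\kappa}2\log k-6.8k-O(\log^2k)\ge\Big(\frac k2-\kappa\Big)\log k=\log g .$$
Take the largest $r$ with $\nu(B_r)\le T$. Then $\nu(B_r)\ge T/m^6$. Turn $B_r$ into an amplifier and apply Lemma 8 until the factor is at least $T$. This takes at most $\lceil\log_9m^6\rceil\le2\log k$ applications, which add at most $8\log k$ rows. ∎

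## 4 The Locality Gap

We first construct bad local optima (Lemma 13), and then show that there are no worse ones up to a constant factor (Lemma 15).

### 4.1 Lower Bound

A *packing system* consists of a set of rows and a finite multiset of *items*. Each item *uses* a subset of the rows and is either *placed* or *waiting*.

An *exchange* removes some placed items and inserts some waiting ones, so that every row is used by at least as many removed items as inserted items. Its *gain* is the number of insertions minus the number of removals. Its *size* is their sum.

**Lemma 11** (From packings to strings). *Consider a packing system with at most $k-2$ rows, in which row $i$ is used by $d_i\le d$ placed items. Suppose that every exchange of positive gain has size greater than $g$. Then there are a binary instance with $k$ strings and a $g$-locally optimal $y$ such that $b(y)-\mathrm{OPT}$ is at least the gain of any exchange. The length $L$ is the number of items plus $2d+\sum_i(d-d_i)$.*

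*Proof.* Add two *guard* rows. Then add placed *fillers*, each using a single row, until every row, including the guards, is used by exactly $d$ placed items.

Create one string per row and one position per item. Put $s_i[p]=1$ if item $p$ uses row $i$, and $s_i[p]=0$ otherwise. The letter $0$ at position $p$ thus loads exactly the rows used by $p$. Let $y$ be $0$ on the placed items and blank on the waiting ones. Every exchange gives a feasible string, which proves the bound on $b(y)-\mathrm{OPT}$.

Suppose that a feasible $y'$ with fewer blanks differs from $y$ in at most $g$ positions. We modify $y'$ twice. Each modification preserves feasibility and increases neither the number of blanks nor the distance from $y$.

First we eliminate the letter $1$. Let $t_j$ and $b_j$ count the ones and the blanks on the fillers of guard $j$, and let $t$ count the ones elsewhere. The guard constraints read
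$$t+t_2-t_1\le b_1,\qquad t+t_1-t_2\le b_2,$$
so $2t\le b_1+b_2$. Blank those $t$ ones and reset all guard fillers to $0$. The guards now have load $d$, and no other load has increased.

Second, while a filler is blank, reset it to $0$. If its row becomes overloaded, then some original item using that row carries a $0$, and we blank one such item.

The result is an exchange of positive gain and size at most $g$, a contradiction. ∎

We also need a concentrator. The proof is the usual one [15].

**Lemma 12** (Concentrator). *Let $n$ be a positive multiple of $8$. There is a bipartite graph with sides $U,V$ of sizes $n,2n$ and at most $8n$ edges, in which every $S\subseteq V$ with $|S|\le n/8$ has $|N(S)|\ge|S|$.*

*Proof.* Let each vertex of $V$ choose four independent uniformly random neighbors. The failure probability is at most
$$\sum_{j=1}^{n/8}\binom{2n}j\binom nj\Big(\frac jn\Big)^{4j}\le\sum_{j\ge1}\Big(\frac{2e^2}{64}\Big)^j<1 .\qquad∎$$

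**Lemma 13** (Lower bound). *For sufficiently large $k$ and $g$ in range, binary instances give $\gamma(k,g)=\Omega(\min\{1,\kappa/g\})$.*

*Proof.* Let $n=8\lfloor\kappa/100\rfloor$, so that $n=\Theta(\kappa)$ and $12n+4\le\lfloor\kappa\rfloor$.

We describe item types with rational multiplicities, together with a rational number $d\ge1$. At the end, all multiplicities and $d$ are multiplied by a common denominator. Our lower bounds on the size of an exchange use only integrality and the row inequalities, so they survive this scaling. For an exchange, $z(\cdot)$ denotes the number of moved items of a given type or set of types.

*The core.* Take the graph of Lemma 12. Each $u\in U$ is a placed type and each $v\in V$ is a waiting type, all with multiplicity $1$. Each edge is a row, used by its two ends. Thus $z(v)\le z(u)$ for every edge $uv$. We claim that
$$z(V)>z(U)\quad\Longrightarrow\quad z(U)\ge n/8 .\tag{6}$$
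Let $V_j=\{v\mid z(v)\ge j\}$ for $j\ge1$. Then $z(V)=\sum_j|V_j|$ and $z(U)\ge\sum_j|N(V_j)|$. If $z(V)>z(U)$, then some $j$ has $|N(V_j)|<|V_j|$. This forces $|V_j|>n/8$, and hence $|N(V_j)|\ge n/8$, proving (6).

For $l=1,\dots,2n$, add a placed type $e_l$ and a waiting type $f_l$, each with multiplicity $d$. Add one row used by $e_l$ and $f_l$. Add another row used by $e_l$ and by a set $X_l$ of waiting types of total multiplicity $d$, specified below. These rows give
$$z(f_l)\le z(e_l),\qquad z(X_l)\le z(e_l).\tag{7}$$
So far there are at most $12n$ rows.

*Case 1: $g\le n^2/4$.* Put $d=\lceil8g/n\rceil\le2n$. Arrange $V$ cyclically, and let the sets $X_l$ be its $2n$ intervals of length $d$.

By (7), an exchange of positive gain has $z(V)>z(U)$. By (6) and (7), its size is at least
$$\sum_lz(e_l)\ge d\,z(V)>dn/8\ge g .$$
Moving all items is an exchange of gain $n$.

*Case 2: $g>n^2/4$.* Let $B,\mathbf v,\boldsymbol\pi,G$ come from Lemma 10 with $T=8g/n^2$. Put $d=n(G+1)$, so that $d\le10nT=80g/n$.

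Add the rows of $B$, and add the following types, where $j$ ranges over the columns of $B$.

| Type | Status | Rows of $B$ used | Multiplicity |
|---|---|---|---|
| $\alpha_j$ | waiting | $\{i\mid B_{ij}=-1\}$ | $d\,v_j/G$ |
| $\beta_j$ | placed | $\{i\mid B_{ij}=1\}$ | $(d-2n)\,v_j/G$ |
| $\beta'_j$ | placed | $\{i\mid B_{ij}=1\}$ | $d\,v_j/G$ |
| $\tau$ | placed | none | $2n$ |

Write $\alpha,\beta,\beta'$ for the three families of types, and set every $X_l=\alpha$. Add one row used by $\tau$ and $V$, and one row used by $\tau$, $\alpha$ and $\beta$. The total number of rows is at most $k-2$. By (2), each row of $B$ is used by placed items of total multiplicity exactly $d$. For every other row this total is at most $d$.

Consider an exchange of positive gain, and let $a=z(\alpha)-z(\beta)-z(\beta')$. The two new rows give $z(V)\le z(\tau)$ and $a\le z(\tau)$. By (7), the gain is at most
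$$z(V)-z(U)+a-z(\tau).$$
It follows that both $z(V)>z(U)$ and $a>z(U)$. By (6), $a>n/8$.

Now sum the inequalities of the rows of $B$ with weights $\boldsymbol\pi$. By (2),
$$(G-1)\,z(\alpha)\le(G+1)\big(z(\alpha)-a\big).$$
Hence $z(\alpha)\ge a(G+1)/2>d/16$. By (7), the size of the exchange exceeds $2n\cdot d/16=n^2(G+1)/8>g$.

On the other hand, move all items except those in $\beta'$. In each row of $B$, insertions and removals both total $n(G^2-1)/(2G)$, by (2). They also balance in all other rows. This is an exchange of gain $(2n-n)+d-(d-2n)-2n=n$.

*The length.* In both cases the items have total multiplicity at most $3n+4nd+3d$. The rows of $B$ need no fillers, and the other rows, including the guards, need at most $(12n+4)d$. So $L\le20nd$ before scaling.

Scaling multiplies both $L$ and the gain of the exhibited exchange by the same number. Lemma 11 therefore gives $\gamma(k,g)\ge1/(20d)$. In both cases $d\le1+80g/n$, which completes the proof. ∎

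### 4.2 Upper Bound

Moving fractionally towards an optimum and blanking the fractional positions gives the bound $O(k/g)$. To replace $k$ by $\kappa$, we identify the rows in which slack can be bought cheaply.

**Lemma 14** (Cheap rows and sparse rows). *For every partial string $y$ and real $h\ge1$, there are a set $P$ of at most $2hk^{1/5}$ positions and a set $I$ of rows with the following properties.*

1. *Every row outside $I$ receives load at least $h$ from the positions in $P$.*
2. *Every position outside $P$ loads fewer than $k^{4/5}$ rows of $I$.*

*Proof.* Start with $P=\emptyset$, and let $I$ always be the set of rows receiving load less than $h$ from $P$. While some position outside $P$ loads at least $k^{4/5}$ rows of $I$, add it to $P$. Each row is loaded at most $\lceil h\rceil\le2h$ times while it belongs to $I$. So there are at most $2hk/k^{4/5}$ additions. ∎

**Lemma 15** (Upper bound). *For sufficiently large $k$ and $g$ in range, $\gamma(k,g)=O(\kappa/g)$.*

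*Proof.* If $g\le4k$, then $\kappa\ge k/4$, and the claim follows from $\gamma\le1$. So let $g>4k$.

Let $y$ be $g$-locally optimal and $y^*$ optimal, with $E=b(y)-b(y^*)>0$. Then $L>g$. Put $\theta=g/(2L)<1/2$ and $h=k^{2/3}$. We must show that $\theta E=O(\kappa)$.

Apply Lemma 14 to $y$ with parameter $2h$, obtaining $P_1,I_1$. Apply it to $y^*$ with parameter $h/\theta$, obtaining $P_2,I_2$. By (1), for large $k$,
$$|P_1|\le k^{0.9}\le\kappa,\qquad\theta|P_2|\le k^{0.9}\le\kappa .$$
Let $y^\circ$ be $y^*$ with the positions in $P_2$ blanked, and put $E^\circ=b(y)-b(y^\circ)$. Then $\theta E\le\theta E^\circ+\kappa$, so we may assume that $E^\circ>0$. Let $(\mathbf a_p,w_p)$ be the moves from $y$ to $y^\circ$, and let $I=I_1\cap I_2$.

*There are few sparse rows.* Suppose that $|I|\ge80\kappa$. For $p\notin P_1$, the vector $\mathbf a_p$ has at most $2k^{0.8}$ nonzero entries in $I$. A square submatrix of $(\mathbf a_p)_p$ has at most $k$ columns. It therefore has at most $2k^{1.8}+k|P_1|\le3k^{1.9}$ nonzero entries in the rows of $I$.

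By Hadamard's inequality applied to the rows, and the AM–GM inequality, its determinant has absolute value at most
$$D=k^{(k-|I|)/2}\Big(1+\frac{3k^{1.9}}{|I|}\Big)^{|I|/2}.$$
By (1), the expression in parentheses is at most $k^{0.95}$ for large $k$. Thus
$$D\le k^{k/2-|I|/40}\le k^{k/2-2\kappa}=g\,k^{-\kappa}\le g\,2^{-14k}.$$
Lemma 4 now improves $y$ by changing at most $g$ positions, a contradiction. Hence $|I|<80\kappa$.

*Rounding.* Start with the fractional choice $x_p=\theta$ for every move. Keep the coordinates in $P_1$ fixed. Move the others to a vertex of the polytope defined by $0\le x_p\le1$ and the current values of
$$\sum_px_p\mathbf a_p,\qquad\sum_px_pw_p,\qquad\sum_px_p .$$
Outside $P_1$, at most $k+2$ coordinates are now fractional, and at most $g/2+k+2$ are nonzero.

Apply Lemma 6 to these fractional coordinates, preserving $\sum_px_pw_p$ and the rows in $I$. This leaves a set $F$ of at most $32(|I|+1)$ fractional coordinates outside $P_1$. Moreover,
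$$\operatorname{load}(y)+\sum_px_p\mathbf a_p=(1-\theta)\operatorname{load}(y)+\theta\operatorname{load}(y^\circ)+\boldsymbol\epsilon,\tag{8}$$
where $\epsilon_i=0$ for $i\in I$, and $|\epsilon_i|=O(\sqrt k)\le h$ for all $i$.

Let $y'$ be blank on $F\cup P_1$. Elsewhere, let $y'_p=y^\circ_p$ if $x_p=1$, and $y'_p=y_p$ if $x_p=0$. Then $y'$ differs from $y$ in at most $g/2+k+2+k^{0.9}\le g$ positions.

Blanking only decreases the fractional loads in (8). We check that $y'$ is feasible in each row $i$.

- If $i\in I$, then $\epsilon_i=0$, so (8) is at most $d$.
- If $i\notin I_2$, then $\operatorname{load}_i(y^\circ)\le d-h/\theta$, so (8) is at most $d$.
- If $i\notin I_1$, then (8) is at most $d+h$, and blanking $P_1$ removes at least $(1-\theta)2h\ge h$.

Blanking a position loses at most one unit of the objective. By local optimality,
$$0\ge b(y)-b(y')\ge\theta E^\circ-|F|-|P_1| .$$
So $\theta E^\circ=O(\kappa)$, and $E/L=2\theta E/g=O(\kappa/g)$. ∎

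*Proof of Theorem 1.* For $g$ in range, combine Lemmas 13 and 15 with $\gamma\le1$. For the last claim, apply Lemma 4 to the moves from a non-optimal feasible string to an optimal one. Hadamard's inequality allows $D=k^{k/2}$, and then $4^kD=(16k)^{k/2}$. ∎

## 5 Trapping the Heuristic

The two remaining constructions have a common form. Let $C$ be a $\pm1$ matrix and let $Q_j\ge0$ be integers. Take $2Q_j$ copies of column $j$, and regard the rows as strings over $\{-1,1\}$.

A string without blanks has *imbalance* $\mathbf z$ if it puts the letter $1$ on $Q_j+z_j$ copies of column $j$. Its load vector is then
$$\Big(\sum_jQ_j\Big)\mathbf 1-C\mathbf z .\tag{9}$$
It differs in at least $\|\mathbf z\|_1$ positions from any *balanced* string, meaning one with imbalance $\mathbf 0$.

*Proof of Theorem 2.* Use the chain of Section 3 with $m=k$. Since $k$ is a power of two, $S_t$ contains every bit. By (3) and Lemma 9, the numbers $p_x=\Lambda(\delta_x)$ all satisfy $|p_x|\ge2W/3$.

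The functional $\Lambda$ equals $2$ on column $S_1$ of $B_t$ and vanishes on the other columns. Let $C$ arise from $B_t$ by multiplying row $x$ by the sign of $p_x$. Then
$$\sum_x|p_x|\,(C\mathbf z)_x=2z_{S_1}\qquad\text{for all }\mathbf z .$$
In particular, column $\emptyset$ of $C$ contains both signs. As $C$ is invertible, we also obtain
$$\mathbf z\in\mathbb Z^k\setminus\{\mathbf 0\},\quad C\mathbf z\ge\mathbf 0\quad\Longrightarrow\quad\|\mathbf z\|_1\ge W/3>(k/2^{13})^{k/2}\ge\mathtt{g_1}.\tag{10}$$

*The instance.* Fix an integer vector $\mathbf z^*$ with $C\mathbf z^*\ge\mathbf 1$. Let $Q\ge\max\{W,\|\mathbf z^*\|_\infty\}$ be a power of $c$. Take $2Q$ copies of every column and one extra copy of column $\emptyset$, and put $d=kQ$.

By (9), imbalance $\mathbf z^*$ together with either letter on the extra position is feasible. So this is a Yes-instance. The columns of $C$ are pairwise non-proportional, so they remain distinct even after renaming letters.

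*The first iteration.* Consider the step which fills two copies of each column, one with each letter. It has norm $4k$ and is feasible with every length up to $Q$. The heuristic therefore reaches the length $Q$, where this step leaves just one blank. Consequently, the step $\lambda\mathbf h$ that it actually applies leaves at most one blank.

This step fills at most $\lambda\mathtt{g_1}/2$ positions. Hence $2kQ/\lambda\le\mathtt{g_1}/2$, and in particular $\lambda>1$. In the resulting string, the count of each letter on each column is a multiple of $\lambda$.

Some column other than $\emptyset$ is completely filled, so $\lambda$ divides $2Q$. Then $\lambda$ does not divide $2Q+1$. So exactly one copy of column $\emptyset$ is blank, and we regard it as the extra copy.

Let $\mathbf z$ be the imbalance of the other positions. Feasibility gives $C\mathbf z\ge\mathbf 0$. Since $\lambda$ divides both $Q+z_j$ and $Q-z_j$, the vector $2\mathbf z/\lambda$ is integral. Its norm is at most $2kQ/\lambda\le\mathtt{g_1}$. By (10), $\mathbf z=\mathbf 0$.

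*The second iteration.* An improvement must fill every position. Either letter on the extra position loads some row, so the new imbalance $\mathbf z'$ must satisfy $C\mathbf z'\ge\mathbf 0$ and $\mathbf z'\ne\mathbf 0$. By (10), more than $\mathtt{g_1}$ positions must change. There is thus no augmenting step for $\lambda=1$, and the heuristic stops with one blank. ∎

The same proof applies if the heuristic tries all step lengths rather than the powers of $c$.

**Remark 16** (Small examples). Let $C$ be any amplifier with $k$ rows and factor $G$. Take $2Q$ copies of each column and one extra copy of some column, with $d=kQ$. For large $Q$ this is a Yes-instance, as above.

Start from a balanced string whose extra position is blank. By (2) and (9), filling that position requires an imbalance $\mathbf z$ with $\sum_jz_j=\boldsymbol\pi C\mathbf z\ge(G-1)/2$. So every augmenting step has norm at least $G+1$. Starting from the matrix $(1)$, Lemma 8 gives $G=9^j$ with $k=4j+1$. For $k=5,9,13$, the required norms are at least $10$, $82$ and $730$.

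## 6 Minimizing the Largest Distance

Here a Hadamard matrix takes the place of the concentrator.

*Proof of Theorem 3.*

*Lower bound.* Choose $n=4^e$ with $\kappa/16<n\le\kappa/4$. For large $k$ we have $n\ge16$. Let $H$ be the $e$-th Kronecker power of the $4\times4$ matrix $J-2I$. It is a symmetric $\pm1$ matrix with $H^2=nI$ and $H\mathbf 1=\sqrt n\,\mathbf 1$.

Suppose that $\mathbf x$ is integral and all entries of $H\mathbf x$ are positive. Then
$$\|H\mathbf x\|_2^2=n\|\mathbf x\|_2^2\ge n\sum_jx_j=\sqrt n\sum_i(H\mathbf x)_i,$$
and therefore
$$\max_i(H\mathbf x)_i\ge\sqrt n .\tag{11}$$

Let $B,\mathbf v,\boldsymbol\pi,G$ come from Lemma 10 with $T=g/\sqrt n\ge\sqrt n$. Define a $\pm1$ matrix $C$ with five blocks of rows. The first three have $n$ rows each, the fourth has one row, and the last has as many rows as $B$. The total is at most $k$. For all columns $H_j$ of $H$ and $B_j$ of $B$, and all signs $\sigma,\sigma'$, the columns of $C$ are
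$$(H_j;\ H_j;\ -H_j;\ \sigma;\ -\sigma\mathbf 1)\qquad\text{and}\qquad(\sigma\mathbf 1;\ -\sigma\mathbf 1;\ \sigma'\mathbf 1;\ -\sigma';\ B_j).$$

Write the corresponding entries of a vector $\mathbf z$ as $z_{j\sigma}$ and $z_{j\sigma\sigma'}$, and set
$$x_j=\sum_\sigma z_{j\sigma},\quad\xi=\sum_{j,\sigma}\sigma z_{j\sigma},\quad u_j=\sum_{\sigma,\sigma'}z_{j\sigma\sigma'},\quad\eta=\sum_{j,\sigma,\sigma'}\sigma z_{j\sigma\sigma'},\quad\zeta=\sum_{j,\sigma,\sigma'}\sigma'z_{j\sigma\sigma'} .$$
Then
$$C\mathbf z=\big(H\mathbf x+\eta\mathbf 1;\ \ H\mathbf x-\eta\mathbf 1;\ \ \zeta\mathbf 1-H\mathbf x;\ \ \xi-\zeta;\ \ B\mathbf u-\xi\mathbf 1\big).$$

Suppose that $\mathbf z$ is integral and all entries of $C\mathbf z$ are positive. Adding the first two blocks shows that $H\mathbf x$ is positive. By (11) and the next two blocks, $\xi>\zeta>\sqrt n$. The last block then gives
$$\|\mathbf z\|_1\ge\sum_ju_j=\boldsymbol\pi B\mathbf u>G\sqrt n\ge g .$$
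By (9), a balanced string $y$ cannot be improved by changing at most $g$ positions, whatever the multiplicities $Q_j$ are.

Now define a nonnegative rational vector by
$$z^*_{j\sigma}=\frac{1+3\sigma/\sqrt n}{2\sqrt n},\qquad z^*_{j\sigma\sigma'}=v_j\Big(1+\frac{\sigma'}{2G}\Big).$$
It has $H\mathbf x=\mathbf 1$, $\eta=0$, $\zeta=2$, $\xi=3$ and $B\mathbf u=4\cdot\mathbf 1$. Hence $C\mathbf z^*=\mathbf 1$. Its norm is $\sqrt n+4G\le45g/\sqrt n$.

Choose a positive integer $Q$ such that $Q\mathbf z^*$ is integral, and use the entries of $Q\mathbf z^*$ as the numbers $Q_j$. By (9), $r(y)=Q\|\mathbf z^*\|_1$, while the all-ones string has value $r(y)-Q$. Thus
$$\rho(k,g)\ge1+\frac1{\|\mathbf z^*\|_1}\ge1+\frac{\sqrt n}{45g}.$$

*Upper bound.* Let $y$ be a local optimum with $r=r(y)>r^*$, and let $y^*$ be optimal. They differ in $N$ positions, where $g<N\le r+r^*\le2r$.

Give each of these moves the weight $x_p=\theta=g/(2N)$. Pass to a vertex of the polytope in $[0,1]^N$ that preserves $\sum_px_p\mathbf a_p$ and $\sum_px_p$. Round its at most $k+1$ fractional coordinates by Lemma 6 with $q=0$.

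The resulting string $y'$ differs from $y$ in at most $g/2+k+1\le g$ positions. Hence
$$r\le r(y')\le(1-\theta)r+\theta r^*+O(\sqrt k).$$
Since $\theta\ge g/(4r)$, we get $(r-r^*)/r=O(\sqrt k/g)$. This is at most $1/2$ for large $k$, so $r/r^*=1+O(\sqrt k/g)$.

*Exactness.* Let $r(y)>r(y^*)$. Apply Lemma 4 with $D=k^{k/2}$ to the moves from $y$ to $y^*$, which all have $w_p=0$, together with the additional pair $(\mathbf 1,1)$. The set $S$ must contain this pair.

Performing the other moves in $S$ changes at most $(16k)^{k/2}$ positions. It gives a string $y'$ with
$$\operatorname{load}(y')\le\max\{\operatorname{load}(y)-\mathbf 1,\ \operatorname{load}(y^*)\},$$
so $r(y')<r(y)$. ∎

## 7 Outlook

In the worst case, augmentation with steps of polynomial norm approximates Closest String well but cannot solve it. Three questions remain.

First, the radius needed for exactness lies between $(k/2^{28})^{k/2}$ and $(16k)^{k/2}$. What is the right constant, and how does the locality gap behave inside this window?

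Second, the bounds of Theorem 3 differ by up to $O(\sqrt{\log k})$ when $g=k^{(1/2-o(1))k}$. Is there an analogue of Lemma 15 which lowers the upper bound there?

Third, Theorem 2 relies on the heuristic preferring one long first step. The "any step" strategy of [2] tries only $\lambda=1$ and then extends the direction it finds. Is there a Yes-instance which defeats this strategy under every tie-breaking rule, for comparably large $\mathtt{g_1}$?
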